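# A SELECTION THEOREM FOR LOWER ROBUST SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust (quasicontinuous) functions may be discontinuous, but their values can be recovered by sampling. They are the basis of integral global optimization. We prove that a map with non-empty closed values, from a metric space into a Polish space, is lower robust if and only if a robust selection passes through every point of its graph. No convexity, compactness or restriction on dimension is needed. There are two finite-dimensional refinements. A uniformly lower robust map from a subset of $\mathbb R^n$ to the non-empty closed subsets of $[0,1]^m$ has a selection each of whose values persists, up to $r$, on a nearby cube of volume at least $c\,r^{n+m}/\log(1/r)$. A lower robust map with non-empty values that is definable in an o-minimal structure, on a domain of dimension $n$, has selections which are continuous on each of $n+1$ robust pieces. The exponent $n+m$ and the number $n+1$ are optimal. Applications to marginal value functions and to constraint systems are given.

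**Keywords:** robust set; robust set-valued map; lower quasicontinuity; selection; robust partition; marginal value function; Mangasarian-Fromovitz constraint qualification.

**2020 Mathematics Subject Classification:** 54C65, 49J53, 54C08, 90C31.

## 1. Introduction

Robust functions entered optimization with the integral method of Chew and Zheng [4]. Shi, Zheng and Zhuang [20, 21] related them to numerical approximability and studied robust set-valued maps (SVM's). Hoffmann and Geletu [10] then showed that feasible-set maps are lower robust under constraint qualifications too weak for lower semi-continuity, and that their marginal functions inherit robustness. They asked how much of the theory of semi-continuous maps has a robust counterpart [10, Section 4].

Their results concern optimal values. In a parametric problem one also wants the decisions, that is, a function $s$ with $s(x)\in M(x)$ whose behaviour at every parameter can be inferred from samples. For lower semi-continuous (l.s.c.) maps with closed convex values, Michael's theorem [17] supplies a continuous $s$. The aims of this paper are:

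- to prove the robust counterpart of Michael's theorem, for closed-valued maps from metric into Polish spaces (Theorem 3.2);
- to determine, up to one logarithm, how robust a selection of a bounded, uniformly lower robust map can be made in finite dimensions (Theorem 4.2);
- to reverse, for definable data, the implication from piecewise continuity to robustness used throughout [10] (Theorem 5.1).

Earlier selection results are of three kinds.

First, an upper semi-continuous (u.s.c.) compact-valued map contains a minimal one, and every selection of that is robust [11]. Matejdes [16] and Cao and Moors [3] weakened the continuity assumption, which remains of upper type.

Second, for l.s.c. maps, robust selections follow from Michael's compact-valued selection theorem [18], or from the directionally continuous selections of Bressan [1] and Bressan and Colombo [2]. Kupka [13, 14] treated continuous and l.s.c. maps on other domains.

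Third, under weak conditions of lower type, Giles and Bartlett [9] and Čoban, Kenderov and Revalski [5] obtained continuous selections defined on a dense $G_\delta$ subset of a Baire space.

We know of no earlier theorem that obtains a selection robust at *every* point from lower robustness alone. A lower robust map need not contain a l.s.c. or a compact-valued u.s.c. map: take $M(x)=\{x^{-1}\sin(1/x)\}$, $M(0)=\{0\}$. Moreover, Michael's successive approximation breaks down, since intersections of robust sets need not be robust. We replace it by a construction modelled on the classical lakes of Wada [22].

## 2. Preliminaries

Throughout, $X$ and $Y$ are metric spaces unless stated otherwise. Interiors and closures of subsets of $X$ are taken in $X$, and $\mathbf B_r(x)$ is an open ball. For $M:X\rightrightarrows Y$ we write $M^{-1}(V)=\{x\mid M(x)\cap V\ne\emptyset\}$.

**Definition 2.1** (robustness, [4, 10, 20])**.** A set $D\subset X$ is *robust* iff $D\subset\operatorname{cl}\operatorname{int}D$. A function $s:X\to Y$ is *robust* iff $s^{-1}(V)$ is robust for each open $V\subset Y$. A SVM $M$ is *lower robust* (l.r.) iff $M^{-1}(V)$ is robust for each open $V\subset Y$.

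In topology these notions are called semi-open, quasicontinuous and lower quasicontinuous. Unions of robust sets are robust, and so is the intersection of a robust set with an open set. A robust real function has the same supremum on every dense set as on $X$.

**Lemma 2.2.** *Let $M$ be l.r. and $H\subset X\times Y$ be open. Then the maps $x\mapsto\operatorname{cl}M(x)$ and $M_H(x):=\{y\in M(x)\mid (x,y)\in H\}$ are l.r. If $s$ is robust and $\psi:X\times Y\to\mathbb R$ is continuous, then $x\mapsto\psi(x,s(x))$ is robust.*

**Proof.** Closing the values does not change inverse images of open sets. Next, $M_H^{-1}(V)$ is the union of the robust sets $U_{V'}\cap M^{-1}(V')$. Here $V'\subset V$ runs through a base of $Y$, and $U_{V'}$ is the largest open set with $U_{V'}\times V'\subset H$. For the last claim take $M=\{s\}$ and $H=\psi^{-1}(I)$ with $I$ open. ∎

## 3. Robust selections of set-valued maps

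### 3.1. The selection theorem

The following lemma makes countably many open sets disjoint, so that every uncovered point can still be approached from each set that approached it before.

**Lemma 3.1.** *Let $O_1,O_2,\dots$ be open subsets of a metric space $U$, and let $\mu$ be a finite Borel measure on $U$ (possibly zero). There are pairwise disjoint open sets $W_j\subset O_j$ such that $R:=U\setminus\bigcup_jW_j$ satisfies*

$$R\cap\operatorname{cl}O_j\subset\operatorname{cl}W_j\quad\text{and}\quad\mu(R\cap O_j)=0\qquad\text{for all }j.$$

**Proof.** Let $j(1),j(2),\dots$ take each positive integer value infinitely often. For each $k\ge0$ we construct pairwise disjoint closed sets $C_i^k\subset O_i$, only finitely many of them non-empty. Start with $C_i^0=\emptyset$.

At step $k\ge1$ put $j=j(k)$ and consider the open set

$$G_k:=O_j\setminus\bigcup_iC_i^{k-1}.$$

A maximal $1/k$-separated subset of $G_k$ is closed in $U$. Since $G_k$ is an increasing union of closed sets, we can enlarge this subset to a closed set $D_k\subset G_k$ with $\mu(G_k\setminus D_k)<1/k$.

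The sets $C_j^{k-1}\cup D_k$ and $C_i^{k-1}$, $i\ne j$, are closed and pairwise disjoint. By normality, the finitely many non-empty ones have pairwise disjoint closed neighborhoods inside the respective $O_i$. Call these $C_i^k$, and leave the others empty.

The sets $W_i:=\bigcup_kC_i^k$ are pairwise disjoint. They are open because $C_i^{k-1}\subset\operatorname{int}C_i^k$.

Let $x\in R\cap\operatorname{cl}O_j$ and $j(k)=j$. As $x$ lies outside the closed set $\bigcup_iC_i^{k-1}$, we have $x\in\operatorname{cl}G_k$. Hence $\operatorname{dist}(x,D_k)\le1/k$, and $D_k\subset W_j$. Also $R\cap O_j\subset G_k\setminus D_k$. Letting $k\to\infty$ with $j(k)=j$ gives both claims. ∎

**Theorem 3.2** (robust selection theorem)**.** *Let $X$ be a metric space, $Y$ a Polish space and $M:X\rightrightarrows Y$ a SVM with non-empty values. Suppose that $M(x)$ is closed for all $x$ outside a meager set. The following are equivalent:*

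1. *$M$ is lower robust;*
2. *every selection of $M$ on a nowhere dense set $F\subset X$ extends to a robust selection of $M$ on $X$;*
3. *a robust selection of $M$ passes through every point of its graph;*
4. *there are robust selections $s_1,s_2,\dots$ such that $\{s_k(x)\}_k$ is dense in $M(x)$ for every $x\in X$.*

**Proof.** *1 ⇒ 2.* Choose closed nowhere dense sets $F_1,F_2,\dots$ such that $F\subset F_1$ and $M(x)$ is closed for $x\notin\bigcup_kF_k$. Fix a complete metric on $Y$ and a countable base $\mathcal B$ containing $\emptyset$.

For each finite sequence $\sigma$ of positive integers we construct open sets $V_\sigma\subset Y$ and $U_\sigma\subset M^{-1}(V_\sigma)$. Start with $U_\emptyset=X$ and $V_\emptyset=Y$.

Let $\sigma$ have length $k-1$. Let $V_{\sigma1},V_{\sigma2},\dots$ list, with repetitions allowed, *all* members of $\mathcal B$ of diameter at most $1/k$ whose closure lies in $V_\sigma$. Put

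$$O_{\sigma j}:=\big(U_\sigma\cap\operatorname{int}M^{-1}(V_{\sigma j})\big)\setminus F_k .$$

Since $M$ is l.r., $U_\sigma$ is open and $F_k$ is nowhere dense, we have $U_\sigma\cap M^{-1}(V_{\sigma j})\subset\operatorname{cl}O_{\sigma j}$. Lemma 3.1, applied in $U_\sigma$, gives pairwise disjoint open sets $U_{\sigma j}\subset O_{\sigma j}$. Their remainder $R_\sigma:=U_\sigma\setminus\bigcup_jU_{\sigma j}$ satisfies

$$R_\sigma\cap M^{-1}(V_{\sigma j})\subset\operatorname{cl}U_{\sigma j}\qquad\text{for all }j. \tag{1}$$

Each $x\in X$ falls under exactly one of two cases.

*Case a.* The point $x$ lies in $R_\sigma$ for a unique $\sigma$. We choose any

$$s(x)\in M(x)\cap\operatorname{cl}\big(M(x)\cap V_\sigma\big).$$

As $F\subset R_\emptyset$, we may use the prescribed values on $F$.

*Case b.* There is a unique infinite sequence $\sigma$ with $x\in U_{\sigma|k}$ for all $k$. By completeness, $\bigcap_k\operatorname{cl}V_{\sigma|k}$ is a single point, which we take as $s(x)$. Every $V_{\sigma|k}$ meets $M(x)$, and $M(x)$ is closed because $x$ lies in no $F_k$. Hence $s(x)\in M(x)$.

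By construction,

$$s(U_\sigma)\subset\operatorname{cl}V_\sigma\qquad\text{for every finite }\sigma. \tag{2}$$

Let $V$ be an open neighborhood of $s(x)$. In Case b, $\operatorname{cl}V_{\sigma|k}\subset V$ for large $k$, so $s$ is continuous at $x$ by (2). In Case a, $V$ meets $M(x)\cap V_\sigma$. Thus some $V_{\sigma j}$ meets $M(x)$ and has its closure in $V$. Then (1) and (2) give

$$x\in\operatorname{cl}U_{\sigma j}\subset\operatorname{cl}\operatorname{int}s^{-1}(V).$$

Therefore $s$ is robust.

*2 ⇒ 3.* Let $y^0\in M(x^0)$. If $x^0$ is not isolated, take $F=\{x^0\}$. Otherwise take $F=\emptyset$ and change the value at $x^0$ afterwards.

*1 ⇒ 4.* Let $V\in\mathcal B$. Write $\operatorname{int}M^{-1}(V)=\bigcup_iC_i$ with $C_i$ closed. The set $F:=M^{-1}(V)\setminus\operatorname{int}M^{-1}(V)$ is nowhere dense. Let $M_i(x):=M(x)\cap\operatorname{cl}(M(x)\cap V)$ on $C_i$, and $M_i:=M$ elsewhere. For open $V'$ the set

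$$M_i^{-1}(V')=M^{-1}(V\cap V')\cup\big(M^{-1}(V')\setminus C_i\big)$$

is robust. By the first implication, $M_i$ has a robust selection $s_{V,i}$ mapping $F$ into $V$. It maps $C_i\cup F$ into $\operatorname{cl}V$. The countable family $\{s_{V,i}\}$ is as required.

*3 ⇒ 1 and 4 ⇒ 1.* In either case $M^{-1}(V)$ is a union of robust sets $s^{-1}(V)$. ∎

The integral method also needs measurability. It can be obtained at the same time.

**Proposition 3.3** (measurable robust selections)**.** *Let $X$ be metric, $Y$ Polish, and $M$ l.r. with non-empty closed values. Let $\Sigma$ be a $\sigma$-algebra containing the Borel sets and all $M^{-1}(V)$, $V$ open. Let $\mu$ be a finite Borel measure on $X$. Then $M$ has a $\Sigma$-measurable robust selection which is continuous at $\mu$-almost every point at which $M$ is l.s.c.*

**Proof.** Use the above construction with $F_k=\emptyset$, applying Lemma 3.1 with $\mu$. On $R_\sigma$ the map $x\mapsto\operatorname{cl}(M(x)\cap V_\sigma)$ is measurable and has non-empty closed values. By the theorem of Kuratowski and Ryll-Nardzewski [15] it has a measurable selection, which we use in Case a. For open $V$, the set $s^{-1}(V)$ is the union of the sets $R_\sigma\cap s^{-1}(V)$ and of those $U_\sigma$ with $\operatorname{cl}V_\sigma\subset V$. So it belongs to $\Sigma$.

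A point of discontinuity lies in some $R_\sigma$. If $M$ is l.s.c. there, the point lies in one of the countably many null sets $R_\sigma\cap O_{\sigma j}$. ∎

### 3.2. The assumptions on the spaces

**Proposition 3.4.** *Let $Y$ be a metric space which is a Borel subset of its completion. Every l.r. map $[0,1]\rightrightarrows Y$ with non-empty closed values has a robust selection if and only if $Y$ is Polish.*

**Proof.** Sufficiency is Theorem 3.2.

Suppose that $Y$ is not separable. Then it contains a closed discrete set $E$ of cardinality $\aleph_1$. Let $\theta$ map the Cantor set onto $E$. Put $M=\{\theta\}$ on the Cantor set and $M=E$ elsewhere. This map is l.r. The range of any selection is $E$. But the range of a robust function $s$ lies in the separable set $\operatorname{cl}s(\mathbb Q\cap[0,1])$.

Suppose that $Y$ is separable but not Polish. By Hurewicz's theorem [12, 21.18] it contains a closed copy of $\mathbb Q$. Choose distinct $x_k\in[0,1]$ and numbers $q_k\in\mathbb Q$ so that $\{x_k\mid q_k=q\}$ is dense for each $q\in\mathbb Q$. Put

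$$M(x_k)=\{y\in\mathbb Q\mid|y-q_k|\ge1/k\},\qquad M(x)=\mathbb Q\ \text{ otherwise}.$$

Non-empty open subsets of $\mathbb Q$ have cofinite inverse images, so $M$ is l.s.c. Let $s$ be a robust selection. By Baire's theorem some $s^{-1}(q)$ is dense in an open interval $I$. The robust set $I\cap\{s\ne q\}$ has no interior, so it is empty. This contradicts $s(x_k)\ne q_k$. ∎

**Example 3.5.** Metrizability of $X$ cannot be replaced by compactness. Let $X=\beta\mathbb N$. Put $M=\{0,1\}$ on $\mathbb N$ and $M=\{\theta\}$ elsewhere, where $\theta:\beta\mathbb N\setminus\mathbb N\to\{0,1\}$ is discontinuous. Then $M$ is l.r. A robust selection would satisfy $s^{-1}(i)\subset\operatorname{cl}(\mathbb N\cap s^{-1}(i))$ for $i=0,1$. These two closures are disjoint, so $s$ would be continuous, which is impossible.

### 3.3. Robustness as continuity in a finer topology

The robust sets do not form a topology [10, Remark 2.9]. For countable families, finite intersections are the only obstacle to finding even a metrizable one.

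**Theorem 3.6.** *Let $A_1,A_2,\dots$ be subsets of a separable metric space $X$, all of whose finite intersections are robust. Then $X$ has a finer topology which is separable, metrizable and zero-dimensional, consists of robust sets, and contains every $A_j$.*

**Proof.** We may add a countable base of $X$ to the list. Let $K=\{0,1,\frac12,\frac13,\dots\}$ and $\rho_j(x)=\min\{\frac12,\operatorname{dist}(x,X\setminus\operatorname{int}A_j)\}$. Put

$$N_j(x)=\begin{cases}\{t\in K\mid t>\rho_j(x)\},&x\in A_j,\\ \{0\},&x\notin A_j,\end{cases}\qquad N(x)=\prod_jN_j(x)\subset K^{\mathbb N}.$$

The values of $N$ are closed outside the meager set $\bigcup_j(A_j\setminus\operatorname{int}A_j)$.

Fix $t\in N(x)$ and $J\in\mathbb N$. Let $x'\to x$ within the robust set $\bigcap\{A_j\mid j\le J,\ x\in A_j\}$. For $j\le J$ with $x\in A_j$ we eventually have $t_j\in N_j(x')$. For $x\notin A_j$ we have $t_j=\rho_j(x)=0$, so $\operatorname{dist}(t_j,N_j(x'))\to0$. Hence $N$ is l.r.

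By Theorem 3.2, $N$ has a robust selection $s=(s_j)$, and $A_j=\{s_j>0\}$. Since the list contains a base, $s$ is injective. The topology induced by $s$ from $K^{\mathbb N}$ has the required properties. ∎

**Remark 3.7.** For a compact-valued map into a separable normed space, $\varepsilon$-lower robustness [10, Definition 4.11] says precisely that finite intersections of the sets $M^{-1}(V)$, $V$ open, are robust. On a separable metric space it therefore means lower semi-continuity in a topology as above. This explains the gap between lower and $\varepsilon$-lower robustness observed in [10, Example 4.13].

## 4. Uniformly robust selections

In this section $X\subset\mathbb R^n$ and $n,m\ge1$. We use maximum norms, so balls are open cubes.

**Definition 4.1** (uniform lower robustness)**.** Let $0<\kappa\le1$. A SVM $M:X\rightrightarrows\mathbb R^m$ is *uniformly l.r. with constant $\kappa$* iff, for all $y\in M(x)$ and $0<r\le1$, the set $X\cap\mathbf B_r(x)$ contains a cube of radius $\kappa r$ on which $\operatorname{dist}(y,M(\cdot))\le r$.

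Proposition 7.2 derives this property from a constraint qualification. We measure the robustness of a selection $s$ by

$$v_s(r):=\inf_{x\in X}\ \sup\big\{\operatorname{vol}Q\ \big|\ Q\subset X\cap\mathbf B_r(x)\text{ a cube},\ |s-s(x)|\le r\text{ on }Q\big\},$$

where the supremum of the empty set is $0$.

**Theorem 4.2** (quantitative selection theorem)**.** *Let $M:X\rightrightarrows[0,1]^m$ have non-empty closed values and be uniformly l.r. with constant $\kappa$. Let $s_0$ be any selection and $0<\varepsilon\le\frac12$. Then there is a robust selection $s$, whose graph lies within distance $\varepsilon$ of the graph of $s_0$, such that*

$$v_s(r)\ge c\,\frac{r^{n+m}}{\log(1/r)}\qquad(0<r\le\varepsilon).$$

*The constant $c>0$ depends only on $n$, $m$ and $\kappa$.*

**Proof.** At each scale $r_l$ we reserve small cubes, called lakes, for the values currently in use. Their radii are placed between the scales $r_l$. At any later stage, an old lake is then either small enough to be avoided or large enough for its middle to survive.

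*Step 1. Scales.* Put $\lambda=128/\kappa$, $A=3m+4$, $r_l=\lambda^{-2l}$, and for $l\ge1$

$$d_l=\frac{\kappa r_l}{14}\big(2^{-m-2}r_l^m\big)^{1/n},\qquad t_l=\frac{d_l}{64\,(Al)^{1/n}}.$$

Let $\rho_l$ be the largest *odd* power of $1/\lambda$ not exceeding $t_l$. Then $\rho_l\ge\lambda^{-2}t_l$ and $\rho_{l+1}\le\lambda^{-2}\rho_l$. Since $r_l\le\lambda^{-2}\le2^{-14}$ and $r_l\le 1/l$,

$$\rho_l\ge\lambda^{-2}\cdot\frac{r_l}{7\lambda}\cdot\frac{r_l^m}{2^{m+2}Al}\ge r_l^{A}. \tag{3}$$

Let $l_1$ be the least $l$ with $5r_l\le\varepsilon$. For $l<l_1$ put $s_l=s_0$; these stages have no lakes.

*Step 2. The lakes of stage $l\ge l_1$.* Let $P_l$ be a maximal subset of the graph of $s_{l-1}$ with mutual distances at least $r_l$. It is countable. For $p=(x_p,y_p)\in P_l$ take the cube given by Definition 4.1 with $r=r_l$. Let $H_p$ be the concentric cube of half the radius, so that $\operatorname{vol}H_p=(\kappa r_l)^n$.

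We choose points $z_p\in H_p$ one after another, subject to:

(i) $z_p$ has distance at least $d_l$ from the points already chosen at stage $l$;

(ii) $z_p$ has distance at least $2\rho_j$ from the points chosen at each stage $j<l$ with $\rho_j<r_l$.

We check that these conditions leave part of $H_p$ free.

In (i), only points $p'$ with $|x_{p'}-x_p|\le3r_l$ matter. There are at most $7^n(2/r_l)^m$ of them, and each excludes a volume of at most $(2d_l)^n$. By the choice of $d_l$, they exclude at most $1/4$ of $H_p$.

In (ii), the points of stage $j$ are $d_j$-separated and $4\rho_j\le d_j$. So at most $(\kappa r_l/d_j+2)^n$ of them matter. The fraction of $H_p$ that they exclude is at most

$$\Big(\frac{4\rho_j}{d_j}+\frac{8\rho_j}{\kappa r_l}\Big)^n\le\Big(\frac{8\rho_j}{d_j}\Big)^n+\Big(\frac{16\rho_j}{\kappa r_l}\Big)^n\le\frac1{8Aj}+\Big(\frac{16\rho_j}{\kappa r_l}\Big)^n .$$

By (3), $\rho_j<r_l$ implies $Aj>l$. Hence the first terms sum to at most $1/8$. By parity, $\rho_j<r_l$ implies $\rho_j\le r_l/\lambda$. Hence the second terms are at most $1/8$, decrease at least by the factor $\lambda^{-2}$, and sum to at most $1/4$. In total at most $5/8$ of $H_p$ is excluded, so $z_p$ exists.

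The lakes $L_p:=\mathbf B_{\rho_l}(z_p)$ lie in the cubes of Definition 4.1. They are pairwise disjoint by (i). By (ii) they miss all earlier lakes of radius less than $r_l$. On $L_p$ choose $s_l(x)\in M(x)$ with $|s_l(x)-y_p|\le r_l$. Elsewhere put $s_l=s_{l-1}$.

*Step 3. The limit.* Let $s(x)$ be any cluster point of $(s_l(x))_l$. It belongs to the compact set $M(x)$. The graph of $s_l$ lies within $r_l$ of the graph of $s_{l-1}$. Consequently,

$$\operatorname{dist}\big((x,s(x)),\operatorname{graph}s_{l-1}\big)\le\sum_{i\ge l}r_i\le2r_l\qquad(x\in X,\ l\ge l_1). \tag{4}$$

For $l=l_1$ this gives the claim about $s_0$.

*Step 4. The middle of each lake survives.* Let $p\in P_l$, and write $\rho_l=\lambda^{-2i-1}$, where $i\ge l$. The lakes of stages $l+1,\dots,i$ miss $L_p$, so $s_i=s_l$ on $L_p$.

Let $x'\in Q_p:=\mathbf B_{\rho_l/2}(z_p)$. Since $2r_{i+1}=2\rho_l/\lambda<\rho_l/2$, (4) yields a point $(x'',s_i(x''))$ at distance less than $\rho_l/2$ from $(x',s(x'))$. Then $x''\in L_p$, and therefore

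$$|s(x')-y_p|\le r_l+\rho_l/2\le2r_l\qquad(x'\in Q_p). \tag{5}$$

*Step 5. The estimate.* Given $x\in X$ and $r\le\varepsilon$, let $l\ge l_1$ be least with $5r_l\le r$. By (4) and the maximality of $P_l$, some $p\in P_l$ is within $3r_l$ of $(x,s(x))$. Then $Q_p\subset X\cap\mathbf B_r(x)$, and $|s-s(x)|\le5r_l\le r$ on $Q_p$ by (5). Hence

$$v_s(r)\ge\rho_l^n\ge c_1r_l^{n+m}/l$$

with $c_1=c_1(n,m,\kappa)>0$. Finally, $r_l>r/(5\lambda^2)$, and so $l=O(\log(1/r))$. This proves the estimate, which also shows that $s$ is robust. ∎

**Example 4.3** (optimality of the exponent)**.** Let $C$ be the ternary Cantor set, and let $\theta:C\to[0,1]^m$ have a dense graph in $C\times[0,1]^m$. On $X=[0,1]^n$ put $M(x)=\{\theta(x_1)\}$ if $x_1\in C$, and $M(x)=[0,1]^m$ otherwise. Every interval contains a subinterval of proportional length missing $C$, so $M$ is uniformly l.r.

For $r\le1$ there are at least $(4r)^{-m}$ points $x\in[0,r]^n$ with $x_1\in C$ whose values $\theta(x_1)$ are more than $2r$ apart. For any selection $s$, cubes admissible for these points in the definition of $v_s(r)$ are pairwise disjoint and lie in $[0,2r]^n$. Hence $v_s(r)\le2^n4^m\,r^{n+m}$.

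## 5. Piecewise continuous selections

A function that is continuous on each member of a finite partition into robust sets is robust [10, Theorem 4.14]. For real functions, an approximate converse with uniform limits of step functions is due to Richter and Stephani [19]. We prove an exact converse for definable data.

"Definable" refers to a fixed o-minimal structure on the real field; the reader may think of semi-algebraic sets. We use the following facts from [6, Chapters 3, 4, 6 and 8].

- A definable SVM with non-empty values has a definable selection.
- A definable function is continuous on a dense, relatively open, definable subset of its domain.
- A nowhere dense definable subset of a non-empty definable set has smaller dimension.
- A compact definable set has a definable triangulation compatible with finitely many given definable subsets.

**Theorem 5.1.** *Let $X\subset\mathbb R^d$ be definable of dimension $n$, and let $M:X\rightrightarrows\mathbb R^m$ be definable with non-empty values. Then $M$ is l.r. if and only if through every point of its graph there passes a definable selection $s$ with the following property: $X$ has a partition into definable robust sets $X_0,\dots,X_n$ (some possibly empty) such that each $s|_{X_k}$ is continuous.*

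**Proof.** Such selections are robust, so the condition is sufficient.

Let $M$ be l.r. and $y^0\in M(x^0)$. After a semi-algebraic homeomorphism $\mathbb R\to(-1,1)$ in each coordinate, the graph of $M$ is bounded. Take a definable selection $s_0$ with $s_0(x^0)=y^0$.

By the facts above there are definable sets $X=R_n\supset\dots\supset R_{-1}=\emptyset$, closed in $X$, with the following properties: $\dim R_k\le k$, the restriction of $s_0$ to $S_k:=R_k\setminus R_{k-1}$ is continuous, and $G:=S_n$ is dense in $X$. If $x^0$ is not isolated, we include it in $R_{n-1}$. Otherwise we simply reset the value at $x^0$ at the end.

*Step 1. A selection that approaches $S_k$.* Fix $k<n$ with $S_k\ne\emptyset$, and let $\Gamma$ be the graph of $s_0|_{S_k}$. For $x\in G$ the number

$$\delta(x):=\inf_{y\in M(x)}\operatorname{dist}((x,y),\Gamma)$$

is positive. Choose definably $\sigma_k(x)\in M(x)$ with $\operatorname{dist}((x,\sigma_k(x)),\Gamma)<2\delta(x)$. The function $\sigma_k$ is continuous on a dense open definable set $G_k\subset G$. Let $Z$ be its graph over $G_k$. Bars will denote closures in Euclidean space.

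We claim that $\Gamma\subset\overline Z$. Let $a\in S_k$. Since $M$ is l.r. and $G_k$ is dense, there are $x_i\in G_k$ with $x_i\to a$ and $\operatorname{dist}(s_0(a),M(x_i))\to0$. Then $\delta(x_i)\to0$, so there are $a_i\in S_k$ with

$$|(x_i,\sigma_k(x_i))-(a_i,s_0(a_i))|\to0 .$$

As $a_i\to a$ and $s_0|_{S_k}$ is continuous, $\sigma_k(x_i)\to s_0(a)$.

*Step 2. A robust set carrying $S_k$.* Triangulate $\overline Z$ compatibly with $Z$ and $\Gamma$, and identify it with the complex. Each open simplex $\tau\subset\Gamma$ is a face of a maximal open simplex $\omega$. The latter is open in $\overline Z$, so it lies in $Z$. Let $T_\tau$ be the convex hull of $\overline\tau$ and a closed simplex of dimension $\dim\omega$ contained in $\omega$. Then $T_\tau\subset\omega\cup\overline\tau$, and the relative interior of $T_\tau$ is open in $Z$ and dense in $T_\tau$.

Thus $T:=\bigcup_\tau T_\tau$ is compact, $\Gamma\subset T\subset Z\cup\overline\Gamma$, and $T$ is the closure of an open subset of $Z$.

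Let $C_k$ be the set of $x\in X$ over which $T$ has a point. Since $Z$ projects homeomorphically onto $G_k$, the set $C_k$ is the closure in $X$ of an open subset of $G_k$. Moreover,

$$S_k\subset C_k\subset G_k\cup R_k. \tag{6}$$

Hence $D_k:=S_k\cup(G\cap C_k)$ lies between an open set and its closure, and so it is robust.

Over $x\in G\cap C_k$, the only point of $T$ is $(x,\sigma_k(x))$. Over $x\in S_k$, the only point is $(x,s_0(x))$, because $s_0|_{S_k}$ is continuous. Since $T$ is compact, these points form the graph of a continuous selection $\hat s_k$ on $D_k$. If $S_k=\emptyset$, put $C_k=D_k=\emptyset$.

*Step 3. The partition.* Put

$$X_k:=D_k\setminus\bigcup_{j<k}C_j\quad(k<n),\qquad X_n:=G\setminus\bigcup_{j<n}C_j .$$

These sets are robust, since the $C_j$ are closed. By (6), $C_j$ misses $S_k$ for $j<k<n$, so $S_k\subset X_k$. It follows that the $X_k$ partition $X$. Take $s=\hat s_k$ on $X_k$ for $k<n$, and $s=s_0$ on $X_n$. Then $s=s_0$ on $R_{n-1}$, and $s$ is as required. ∎

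In particular, *a definable function on a set of dimension $n$ is robust if and only if it is continuous on each member of a partition into $n+1$ robust sets.*

**Example 5.2** (optimality of $n+1$)**.** For $x\in\mathbb R^n$ put $x_0=0$, and let $M(x)$ be the set of $i\in\{0,\dots,n\}$ for which $x_i$ is maximal. Each $M^{-1}(i)$ is a convex cone with interior, so $M$ is l.r. Let a selection $s$ be continuous on each piece of some partition. We claim that if $M(x)$ has $k$ elements, every neighborhood of $x$ meets at least $k$ pieces.

This is clear for $k=1$. Let $k>1$ and $s(x)=i$. Near $x$, the piece containing $x$ carries only the value $i$. Arbitrarily near $x$ there are points $x'$ with $M(x')=M(x)\setminus\{i\}$. A small neighborhood of such an $x'$ misses that piece and, by induction, meets $k-1$ others. Taking $x=0$ shows that $n+1$ pieces are needed.

## 6. Marginal value functions

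In this section $X$ is metric, $(Y,d)$ is complete and separable, and $M$ is l.r. with non-empty closed values. For a continuous $\psi:X\times Y\to\mathbb R$ let

$$\varphi(x):=\inf_{y\in M(x)}\psi(x,y).$$

### 6.1. The worst-case value

By [10, Theorem 5.1] the strict sublevel sets of $\varphi$ are robust, so sampling finds $\inf\varphi$. It need not find $\sup\varphi$. For instance, let $M(0)=\{1\}$, $M(x)=[0,1]$ for real $x\ne0$, and $\psi(x,y)=y$. Then $\varphi$ vanishes except at one point. Robust selections remove this defect.

**Theorem 6.1.** *For every dense set $D\subset X$,*

$$\sup_{x\in X}\varphi(x)=\inf_s\ \sup_{x\in D}\psi(x,s(x)),$$

*where $s$ runs through the robust selections of $M$. If $M$ is Borel measurable, one may instead use Borel robust selections and the essential supremum with respect to any Borel measure that is positive on non-empty open sets.*

**Proof.** For a robust selection $s$, the function $\psi(\cdot,s(\cdot))$ is robust and at least $\varphi$. Its supremum over $D$ equals its supremum over $X$, and so does its essential supremum. This gives "$\le$".

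For $u>\sup\varphi$, the map $x\mapsto\operatorname{cl}\{y\in M(x)\mid\psi(x,y)<u\}$ has non-empty values and is l.r. by Lemma 2.2. The proof of that lemma shows that it is Borel measurable if $M$ is. Theorem 3.2, or Proposition 3.3, gives $s$ with $\psi(x,s(x))\le u$ on $X$. ∎

**Corollary 6.2.** *Let $M$ and $\varepsilon$ be as in Theorem 4.2, let $X=[0,1]^n$, and let $\psi$ be $L$-Lipschitz. There is a selection $s$ with $\sup_x\psi(x,s(x))\le\sup\varphi+L\varepsilon$ such that, for every $r\le\varepsilon$, a uniform grid of $O(r^{-n-m}\log(1/r))$ points determines $\sup_x\psi(x,s(x))$ up to $Lr$.*

**Proof.** Apply Theorem 4.2 to a selection $s_0$ of minimizers. Take a grid that meets every cube in $X$ of volume at least $\frac c2r^{n+m}/\log(1/r)$. ∎

### 6.2. A parametric variational principle

Georgiev [8] showed, under convexity assumptions, that the points in Ekeland's principle can be chosen continuously in a parameter. They can be chosen robustly without convexity.

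**Theorem 6.3.** *Suppose that for all $z\in Y$ and $c\ge0$ the function*

$$\varphi_{z,c}(x):=\inf_{y\in M(x)}\big[\psi(x,y)+c\,d(y,z)\big]$$

*is finite and l.s.c. Then for every $\varepsilon>0$ there is a robust selection $s$ such that, for all $x\in X$ and $y\in M(x)$,*

$$\psi(x,s(x))\le\varphi(x)+\varepsilon,\qquad\psi(x,s(x))\le\psi(x,y)+\varepsilon\,d(y,s(x)).$$

The hypothesis holds, for example, if $\psi$ is bounded and uniformly continuous and $M$ is u.s.c. in the Hausdorff sense.

**Proof.** We use Ekeland's principle [7] in the following form. Let $g$ be l.s.c. and bounded below on a complete metric space, and let $g(z')\le\inf g+\eta r$. Then there is $z''$ with $g(z'')\le g(z')$, $d(z',z'')\le r$ and $g(z'')\le g+\eta\,d(\cdot,z'')$.

Let $E(x)$ be the set of $z\in M(x)$ such that $\psi(x,z)<\varphi(x)+\varepsilon$ and $\psi(x,z)=\varphi_{z,c}(x)$ for some $c\in[0,\varepsilon)$. By the principle, $E(x)\ne\emptyset$.

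We show that $E$ is l.r. Let $z\in E(x)$ with constant $c$, and let $0<\eta<\varepsilon-c$ and $r>0$. The pairs $(x',z')$ satisfying $d(z',z)<r$ and

$$\psi(x',z')+c\,d(z',z)<\min\{\varphi_{z,c}(x')+\eta r,\ \varphi(x')+\varepsilon\}$$

form an open set containing $(x,z)$. By Lemma 2.2, the points $x'$ that admit such a $z'\in M(x')$ form a robust set containing $x$.

For each of these $x'$, apply the principle to $g=\psi(x',\cdot)+c\,d(\cdot,z)$ on $M(x')$. The resulting $z''$ lies in $E(x')$, with constant $c+\eta$, and $d(z'',z)<2r$. Hence $E$ is l.r. Any robust selection of $x\mapsto\operatorname{cl}E(x)$ satisfies both inequalities. ∎

## 7. Selections of SVM's with given structures

Consider

$$B(x):=\{t\in T\mid h_i(x,t)\le0,\ i=1,\dots,p\},$$

where $h$ is continuously differentiable near $X\times T$. Following [10, Definition 6.28], the (MFCQ) holds at $(x,t)$ if there are tangent directions $\xi$ to $X$ and $\eta$ to $T$ with

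$$D_xh_i(x,t)\xi+D_th_i(x,t)\eta<0\qquad\text{for all active }i.$$

The parameter may move here, so $B$ need not be l.s.c.

**Corollary 7.1.**

1. *Let $X$ be a robust subset of a normed space and $T$ a closed subset of a separable Banach space. If $B$ has non-empty values and the (MFCQ) holds on its graph, then a robust selection passes through every feasible pair.*
2. *Let $g:Y\to X$ be a surjective $C^1$ map between Banach spaces, with $Y$ separable and $Dg$ surjective on a dense set. Then for each $y^0\in Y$ there is a robust $s:X\to Y$ with $g(s(x))=x$ for all $x$ and $s(g(y^0))=y^0$.*

**Proof.** In the first case $B$ is l.r. by [10, Theorem 6.29]. In the second, the Lyusternik-Graves theorem shows that $g$ is open at every point where $Dg$ is surjective. Hence $g(V)$ is robust for open $V$, which means that $x\mapsto g^{-1}(x)$ is l.r. Apply Theorem 3.2. ∎

**Proposition 7.2.** *Let $X\subset\mathbb R^n$ and $T\subset[0,1]^m$ be compact and convex, and let $X$ have interior points in $\mathbb R^n$. If $B$ has non-empty values and the (MFCQ) holds on its graph, then $B$ is uniformly l.r. Thus Theorem 4.2 applies.*

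**Proof.** Fix $(\bar x,\bar t)$ in the graph. By convexity, the direction in the (MFCQ) can be taken as $(\hat x-\bar x,\hat t-\bar t)$, with $\hat x$ interior to $X$ in $\mathbb R^n$ and $\hat t\in T$.

By continuity there is $\delta\in(0,1]$ with $\mathbf B_\delta(\hat x)\subset X$ and the following property. For feasible $(x,t)$ near $(\bar x,\bar t)$ and $u\in\mathbf B_\delta(\hat x)$, consider the segment

$$(1-\tau)(x,t)+\tau(u,\hat t),\qquad0\le\tau\le\delta .$$

Along it the constraints active at $(\bar x,\bar t)$ decrease, and the others stay negative. So $(1-\tau)t+\tau\hat t$ belongs to $B(x')$ for all $x'$ in the cube of radius $\tau\delta$ about $(1-\tau)x+\tau\hat x$.

The graph is compact, so one $\delta$ serves for all its points. With $\Delta=1+\operatorname{diam}(X\times T)$ and $\tau=\delta r/\Delta$, Definition 4.1 holds with $\kappa=\delta^2/\Delta$. ∎

**Example 7.3.** For $n\ge2$ the exponent $n+m$ cannot be lowered even for one smooth inequality satisfying the (MFCQ). Using Peano curves, choose a continuous $\theta:[0,1]\to[0,1]^m$ that maps $[2^{-k-1},2^{-k}]$ onto $[0,1/k]^m$ for every $k\ge1$. Let $\chi:\mathbb R^{1+m}\to[0,\frac12]$ be a $C^\infty$ function whose zero set is the graph of $\theta$. Put

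$$X=[0,1]^n,\qquad T=[0,1]^m,\qquad h(x,t)=\chi(x_1,t)-x_n .$$

Then $\theta(x_1)\in B(x)$ for all $x$, and the (MFCQ) holds with $\xi=e_n$, $\eta=0$. Every selection $s$ equals $\theta(x_1)$ on the face $x_n=0$.

For $r=2^{-k}$, the cube $[0,r]^n$ contains at least $(3kr)^{-m}$ points of this face whose values are at least $3r$ apart. As in Example 4.3,

$$v_s(r)\le2^n3^m\,r^{n+m}\big(\log_2(1/r)\big)^m .$$

## 8. Conclusion

For maps with non-empty closed values from metric into Polish spaces, lower robustness means exactly that the map is a union of robust functions. Every criterion for lower robustness in this setting therefore also yields robust decision rules. Whether the logarithm in Theorem 4.2 can be removed remains open.

The table summarizes the results; all maps have non-empty values.

| Assumptions on $M$ | Selections obtained | Sharpness |
|---|---|---|
| l.r., closed values, $X$ metric, $Y$ Polish | robust, through every point (Theorem 3.2) | Proposition 3.4, Example 3.5 |
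| uniformly l.r., $X\subset\mathbb R^n$, closed values in $[0,1]^m$ | $v_s(r)\ge c\,r^{n+m}/\log(1/r)$ (Theorem 4.2) | Examples 4.3, 7.3 |
| l.r., definable, $\dim X=n$ | continuous on $n+1$ robust pieces (Theorem 5.1) | Example 5.2 |

## References

[1] A. Bressan, *Directionally continuous selections and differential inclusions*, Funkcial. Ekvac. **31** (1988), 459–470.

[2] A. Bressan and G. Colombo, *Selections and representations of multifunctions in paracompact spaces*, Studia Math. **102** (1992), 209–216.

[3] J. Cao and W.B. Moors, *Quasicontinuous selections of upper continuous set-valued mappings*, Real Anal. Exchange **31** (2005/06), 63–72.

[4] S. Chew and Q. Zheng, Integral Global Optimization, Springer-Verlag, Berlin 1988.

[5] M.M. Čoban, P.S. Kenderov and J.P. Revalski, *Densely defined selections of multivalued mappings*, Trans. Amer. Math. Soc. **344** (1994), 533–552.

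[6] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press 1998.

[7] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[8] P.G. Georgiev, *Parametric Ekeland's variational principle*, Appl. Math. Lett. **14** (2001), 691–696.

[9] J.R. Giles and M.O. Bartlett, *Modified continuity and a generalisation of Michael's selection theorem*, Set-Valued Anal. **1** (1993), 365–378.

[10] A. Hoffmann and A. Geletu, *On robustness of set-valued maps and marginal value functions*, Discuss. Math. Differential Inclusions, Control and Optimization **25** (2005), 59–108.

[11] Ľ. Holá, D. Holý and W. Moors, USCO and Quasicontinuous Mappings, De Gruyter, Berlin 2021.

[12] A.S. Kechris, Classical Descriptive Set Theory, Springer-Verlag, New York 1995.

[13] I. Kupka, *Quasicontinuous selections for compact-valued multifunctions*, Math. Slovaca **43** (1993), 69–75.

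[14] I. Kupka, *Quasicontinuous selections for closed-valued multifunctions*, Math. Slovaca **52** (2002), 67–78.

[15] K. Kuratowski and C. Ryll-Nardzewski, *A general theorem on selectors*, Bull. Acad. Polon. Sci. **13** (1965), 397–403.

[16] M. Matejdes, *Sur les sélecteurs des multifonctions*, Math. Slovaca **37** (1987), 111–124.

[17] E. Michael, *Continuous selections I*, Ann. of Math. **63** (1956), 361–382.

[18] E. Michael, *A theorem on semi-continuous set-valued functions*, Duke Math. J. **26** (1959), 647–651.

[19] C. Richter and I. Stephani, *Cluster sets and approximation properties of quasi-continuous and cliquish functions*, Real Anal. Exchange **29** (2003/04), 299–322.

[20] S. Shi, Q. Zheng and D. Zhuang, *Set valued robust mappings and approximatable mappings*, J. Math. Anal. Appl. **183** (1994), 706–726.

[21] S. Shi, Q. Zheng and D. Zhuang, *Discontinuous robust mappings are approximatable*, Trans. Amer. Math. Soc. **347** (1995), 4943–4957.

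[22] K. Yoneyama, *Theory of continuous set of points*, Tôhoku Math. J. **12** (1917), 43–158.
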